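\documentclass[a4paper,12pt]{article}

\usepackage[margin=2.4cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\Lt}{\mathcal{L}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\CPr}{\mathsf{CPr}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\lev}{\mathsf{lev}}
\newcommand{\PT}{\textsf{P}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\NL}{\textsf{NL}}
\newcommand{\PAT}{\mathrm{PAT}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Problem}[3]{%
\begin{center}\fbox{\begin{minipage}{0.93\textwidth}
\textsc{#1}\\[0.3em]
\begin{tabular}{l p{0.78\textwidth}}
\textit{Input:} & #2\\
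\textit{Question:} & #3
\end{tabular}
\end{minipage}}\end{center}}

\title{Possible sets of functional dependencies under declarative comparabilities:
a polynomial algorithm and a complexity classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the framework of Nourine, Petit and Vilmin, the comparison of two data values yields an
element of a finite lattice, and a \emph{reality} says which elements count as equality.
These authors proved that deciding whether one functional dependency (FD) holds in some
reality is polynomial, and that the same question for \emph{strong} realities is
\NP-complete.
They left open the complexity of deciding whether a set of FDs holds in a common reality.
We show that this problem is solvable in polynomial time, and that it is \PT-complete.
We then classify strong possibility over every class of finite lattices.
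For sets of FDs, it is polynomial if the co-prime elements of each lattice form a chain,
and \NP-complete otherwise.
We also find the exact boundaries for a single FD and for sets of unary FDs.
These results are cases of one classification, in which each attribute has a prescribed set
of admissible thresholds.
Finally, for explicitly given lattices, we decide strong possibility in time
$p^pN^{O(1)}$, where $N$ is the input size and $p$ is the number of attributes whose
co-primes do not form a chain.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

An expert believes that her data obey a list of functional dependencies (FDs).
Is there one reading of the word \textit{``equal''} under which all of them hold?
The dependencies cannot be examined separately.
A lenient notion of equality on an attribute helps the FDs that have this attribute on the
right, and endangers those that have it on the left.

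Nourine, Petit and Vilmin \cite{NPV} gave this question a precise form.
In their framework, each attribute has a lattice of degrees of similarity.
A \emph{reality} chooses a non-zero threshold in each lattice, and declares two values equal
when their similarity reaches the threshold.
The reality is \emph{strong} when all its thresholds are co-prime.
A set of FDs is \emph{(strongly) possible} if it holds in some (strong) reality.

For a single FD, they proved that possibility is decidable in polynomial time and that strong
possibility is \NP-complete \cite[Section~5.2]{NPV}.
Two gaps remain.
The first is the possibility of a \emph{set} of FDs, which they pose as an open problem under
the name PSFD, together with some indications that it might be hard.
We know of no later answer.
The second is that their hardness proof relies on one particular lattice, the four-element
Boolean lattice.
It does not tell a designer which lattices keep strong possibility tractable.

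We close both gaps.
Our approach is to treat the thresholds as unknowns.
Each pair of tuples and each FD then impose a Horn condition on these unknowns, and the
complexity depends on the shape of the sets from which thresholds may be drawn.
This lets us use ideas from Horn satisfiability \cite{DG}, constraints closed under a
semilattice operation \cite{JC,JCG} and signed logic \cite{BHM99,CCHS}.

\paragraph{Contributions.}
Lattices are finite and are given explicitly in the input.
\begin{itemize}
\item We solve PSFD in polynomial time (Theorem~\ref{thm:psfd}).
A possible set of FDs has a greatest valid reality, and our algorithm computes it.
The problem is \PT-complete over any fixed lattice with at least three elements
(Theorem~\ref{thm:realities}).

\item We replace the \NP-completeness theorem of \cite{NPV} by dichotomies
(Theorem~\ref{thm:strong}).
Over any class of lattices that have co-primes, strong possibility is polynomial under the
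following conditions, and \NP-complete when they fail:
\begin{itemize}
\item for one FD, each lattice has a greatest co-prime;
\item for sets of unary FDs, the co-primes of each lattice form a chain or a two-element
antichain;
\item for arbitrary sets of FDs, the co-primes of each lattice form a chain.
\end{itemize}

\item We prove a common generalization (Theorem~\ref{thm:classification}).
It covers arbitrary sets of admissible thresholds, every bound on the size of left-hand sides
and every bound on the number of FDs.

\item We show that strong possibility is fixed-parameter tractable in the number of
attributes whose co-primes do not form a chain, with no bound on the size of their lattices
(Theorem~\ref{thm:width}).
\end{itemize}

\paragraph{Paper organization.}
Section~\ref{sec:nutshell} illustrates the results on a small relation, and
Section~\ref{sec:preliminaries} fixes the notation.
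Section~\ref{sec:sets} solves PSFD.
Section~\ref{sec:classification} proves the general classification, which
Section~\ref{sec:application} applies to realities and strong realities.
Earlier work is discussed in Section~\ref{sec:related} and open questions in
Section~\ref{sec:conclusion}.
The lemmas are proved in the appendices.

\section{Results in a nutshell}
\label{sec:nutshell}

\begin{example}[Running example]
A carrier records the recipient ($A$), the address ($B$) and the fee ($C$) of each parcel.
Names are compared in the Boolean lattice $\{0,a,b,1\}$, where $a$ means that only the given
names agree and $b$ that only the family names agree.
Addresses and fees are compared in the chain $0<u<1$.
Here $u$ stands for distinct addresses in one city, or for distinct fees that differ by at
most one unit.
Table~\ref{tab:parcels} shows a relation and the comparisons of its tuples.
The carrier expects $\F=\{A\to B,\ B\to C\}$ to hold.
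\end{example}

\begin{table}[ht]
\centering
\begin{tabular}{c|ccc}
 & $A$ & $B$ & $C$\\ \hline
$t_1$ & Ann Lee & Rome, Via Po & 10\\
$t_2$ & Ann Roy & Rome, Via Dante & 10\\
$t_3$ & Bob Lee & Rome, Via Po & 11
\end{tabular}
\qquad
\begin{tabular}{c|c}
pair & comparison\\ \hline
$t_1,t_2$ & $\langle a,u,1\rangle$\\
$t_1,t_3$ & $\langle b,1,u\rangle$\\
$t_2,t_3$ & $\langle 0,u,u\rangle$
\end{tabular}
\caption{The relation Parcels and its comparisons}
\label{tab:parcels}
\end{table}

To find a reality, we start from the strictest thresholds.
When a pair of tuples violates an FD, we lower the threshold of the right-hand side just
enough to remove the violation.
Every such step turns out to be forced, so no backtracking is needed.

\begin{example}[Continued]
Under the thresholds $\langle 1,1,1\rangle$, the pair $t_1,t_3$ violates $B\to C$.
We move to $\langle 1,1,u\rangle$, where $\F$ holds.
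Now add $C\to A$, which on its own holds under $\langle a,1,1\rangle$.
The pair $t_2,t_3$ pushes the threshold of $A$ down to $0$, which is forbidden.
Hence the three FDs are possible separately but not together.
\end{example}

For strong realities there may be no strictest threshold to start from.
We split the available thresholds into chains, and run the procedure once for each choice of
chains.

\begin{example}[Continued]
A strong reality must use $a$ or $b$ on $A$.
For $\F$, the two runs end in $\langle a,u,u\rangle$ and $\langle b,1,u\rangle$.
The join $\langle 1,1,u\rangle$ of these answers is a valid reality, but it is not strong.
\end{example}

For unrestricted sets of FDs, we shall see that this failure of closure under joins is exactly
what causes \NP-hardness.

\section{Preliminaries}
\label{sec:preliminaries}

\paragraph{Orders and lattices.}
Every lattice $\Lt$ is finite, with bottom $0$ and top $1\neq 0$.
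An element $c\neq 0$ is \emph{co-prime} if $c\le y\vee z$ implies $c\le y$ or $c\le z$.
In that case, $c\le\bigvee T$ implies $c\le t$ for some $t\in T$.
We write $\CPr(\Lt)$ for the poset of co-primes, and $w(\Lt)$ for the largest size of an
antichain in $\CPr(\Lt)$.
By Dilworth's theorem \cite{Dil}, a finite poset whose largest antichain has size $w$ can be
partitioned into $w$ chains.
Such a partition can be found in polynomial time by bipartite matching \cite{Ful}.
For $S\subseteq\Lt$ and $e\in\Lt$, we put
\[
S_{\le e}=\{s\in S\mid s\le e\},\qquad S_{\nleq e}=S\setminus S_{\le e}.
\]

\paragraph{Contexts and realities.}
The notions of this paragraph come from \cite{NPV}.
Let $R$ be a set of $n$ attributes.
A \emph{scheme context} gives each $A\in R$ a lattice $\Lt_A$ and a \emph{comparability
function}, that is, a commutative surjective map $f_A\colon\dom(A)^2\to\Lt_A$.
The elements of $\Lt_R=\prod_{A\in R}\Lt_A$ are \emph{abstract tuples}, ordered componentwise.
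Two tuples $t,t'$ yield the abstract tuple $f_R(t,t')$ with components $f_A(t[A],t'[A])$.
For a finite relation $r$, let $f_R(r)=\{f_R(t,t')\mid t,t'\in r\}$.

A \emph{reality} gives each attribute a meet-preserving map $h_A\colon\Lt_A\to\{0,1\}$ with
$h_A(0)=0$ and $h_A(1)=1$.
It is \emph{strong} if these maps also preserve joins.
The least element $x[A]$ of $h_A^{-1}(1)$ is the \emph{threshold} of $A$, and $h_A(e)=1$ exactly
when $x[A]\le e$.
Every non-zero element arises as a threshold, and $h_A$ preserves joins exactly when $x[A]$ is
co-prime.
We therefore identify realities with the abstract tuples $x$ that have no zero component, and
strong realities with those whose components are all co-prime.

An FD is an expression $X\to A$ with $X\subseteq R$ and $A\in R\setminus X$.
It is \emph{unary} if $|X|\le 1$.
It holds in $r$ under the reality $x$ if every $z\in f_R(r)$ satisfies
\begin{equation}\label{eq:horn}
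\bigl(x[B]\le z[B]\text{ for all }B\in X\bigr)\ \Longrightarrow\ x[A]\le z[A].
\end{equation}
Given a set $\F$ of FDs, we call $x$ \emph{valid} if all FDs of $\F$ hold in $r$ under $x$.
We put $\|\F\|=\sum_{X\to A\in\F}(|X|+1)$.

\Problem{Possible Set of Functional Dependencies (PSFD)}
{A scheme context, a relation $r$ and a set $\F$ of FDs.}
{Is some reality valid?}

The same question for strong realities is called SPSFD.
Its restriction to $|\F|=1$ is the problem SPFD of \cite{NPV}.

\paragraph{Complexity assumption.}
Each lattice is given by the table of its order, and each $f_A$ by its table on the values
that occur in $r$.
The input size is $N$.
Under the assumptions of \cite{NPV} these tables are computable in polynomial time, so the
convention matters only for classes below \PT.
Completeness for \NL{} and \PT{} refers to logarithmic-space reductions.
A restriction to a class of lattices is understood as a promise on the input.

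\paragraph{Known problems.}
We use the following facts.
\begin{itemize}
\item 3-SAT is \NP-complete \cite{GJ}.
The class \NL{} is closed under complement and contains 2-SAT \cite{Pap}.

\item Let \textsc{$\ell$-Colouring} ask whether a hypergraph with edges of size $2$ or $3$ has
a vertex colouring with $\ell$ colours and no monochromatic edge.
It is \NP-complete for each fixed $\ell\ge 2$; see \cite[SP4]{GJ} for $\ell=2$ and
\cite[GT4]{GJ} for $\ell\ge3$.

\item A \emph{layered circuit} has Boolean constants on level $1$ and an output gate on its
last level.
Every gate above level $1$ is an OR of gates of the previous level, or an AND of two distinct
gates of the previous level.
Evaluating such circuits is \PT-complete.
This is the monotone circuit value problem \cite{Gol}, layered by inserting one-input OR gates.
Without AND gates, it is reachability in layered digraphs, which is \NL-complete \cite{Pap}.
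\end{itemize}

\section{Possible sets of functional dependencies}
\label{sec:sets}

In this section we introduce a problem that contains both PSFD and SPSFD.
We solve it when the admissible thresholds are closed under joins, and deduce the answer for
PSFD.

\subsection{Admissible thresholds}

\begin{definition}[scale]
A \emph{scale} is a pair $(\Lt,S)$, where $\Lt$ is a lattice and $S$ is a non-empty subset of
$\Lt\setminus\{0\}$.
It is \emph{join-closed} if $s\vee s'\in S$ for all $s,s'\in S$.
\end{definition}

\Problem{Possibility with Admissible Thresholds (PAT)}
{A scheme context, a scale $(\Lt_A,S_A)$ for each attribute $A$, a relation $r$ and a set $\F$
of FDs.}
{Is there a \emph{solution}, that is, a valid $x\in\prod_{A\in R}S_A$?}

PSFD is the case $S_A=\Lt_A\setminus\{0\}$.
SPSFD is the case $S_A=\CPr(\Lt_A)$, except that its answer is trivially negative when some
$\Lt_A$ has no co-prime.

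In a join-closed scale, every non-empty set $S_{\le e}$ has a greatest element, namely its
join.
Hence the maxima in Algorithm~\ref{alg:descent} exist.

\begin{algorithm}[ht]
\caption{Greatest solution}
\label{alg:descent}
\KwIn{An instance of PAT whose scales are join-closed.}
\KwOut{Its greatest solution, or \texttt{no} if it has no solution.}
$x[A]\gets\max S_A$ for each $A\in R$\;
\While{some $z\in f_R(r)$ and $X\to A\in\F$ violate \eqref{eq:horn}}{
  $T\gets\{s\in S_A\mid s\le x[A]\wedge z[A]\}$\;
  \lIf{$T=\emptyset$}{\Return \texttt{no}}
  $x[A]\gets\max T$\;
}
\Return $x$\;
\end{algorithm}

\begin{theorem}\label{thm:join}
An instance of PAT with join-closed scales has either no solution or a greatest one.
Algorithm~\ref{alg:descent} decides which case holds, and finds the greatest solution when
there is one, in polynomial time.
\end{theorem}

\begin{proof}
We claim that every solution $y$ satisfies $y\le x$ throughout the run.
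This is true initially.
Suppose that it is true when $z$ and $X\to A$ are selected.
Then $y[B]\le x[B]\le z[B]$ for all $B\in X$, so $y[A]\le z[A]$ because $y$ is valid.
Since also $y[A]\le x[A]$, we get $y[A]\in T$.
Thus $T\neq\emptyset$ and $y[A]\le\max T$, which proves the claim.

It follows that the answer \texttt{no} is given only if there is no solution.
If the loop ends otherwise, then $x$ is a solution, and it is the greatest one by the claim.
Each update strictly lowers $x[A]$, since $x[A]\nleq z[A]$ before it and $x[A]\le z[A]$ after it.
There are therefore at most $\sum_A|S_A|$ iterations, each taking polynomial time.
\end{proof}

\subsection{The greatest valid reality}

Let $h$ be the largest number of elements in a chain of any $\Lt_A$.
In the next statement, an evaluation of $f_A$, an order test and a meet in $\Lt_A$ each count as
one operation.

\begin{theorem}\label{thm:psfd}
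PSFD can be solved in polynomial time.
More precisely, $O\bigl(|r|^2(\|\F\|+nh)\bigr)$ operations suffice, for non-empty $r$, to find
the greatest valid reality or to report that no reality is valid.
\end{theorem}

\begin{proof}
The scale $(\Lt_A,\Lt_A\setminus\{0\})$ is join-closed, so Theorem~\ref{thm:join} applies.
The update becomes $x[A]\gets x[A]\wedge z[A]$, with failure when the result is $0$.

For the bound we use counters, as in \cite{BB,DG}.
List the $|r|^2$ abstract tuples $z=f_R(t,t')$.
For each $z$ and each attribute $B$, keep a bit that records whether $x[B]\le z[B]$.
As $x$ decreases, a bit can only change from false to true.
For each pair $(z,X\to A)$, count the attributes of $X$ whose bit is false, and put the pair
in a queue when this count is first zero.
When a pair leaves the queue, update $x[A]$ if $x[A]\nleq z[A]$.
From then on the pair satisfies \eqref{eq:horn}.
A pair that was never queued has a false premise, so $x$ is valid once the queue is empty.

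There are at most $nh$ updates, and each requires recomputing $|r|^2$ bits.
The total work on the counters and the queue is $O(|r|^2\|\F\|)$.
\end{proof}

For lattices of bounded height, this is the same order of cost as checking one given reality
against all pairs of tuples.

\begin{remark}
An example in \cite[Section~5.2]{NPV} shows that realities which are valid for \emph{different}
FDs cannot always be combined.
This is consistent with Theorem~\ref{thm:psfd}, which compares realities that are valid for the
\emph{same} set of FDs.
\end{remark}

The next corollary also extends the polynomial test for certain FDs of \cite{NPV}, which is the
case $\F=\emptyset$ of its first item.

\begin{corollary}
Given an instance of PSFD, one can
\begin{enumerate}
\item decide in polynomial time whether a further FD $X\to A$ holds under every valid reality;
\item list the valid realities with polynomial delay.
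\end{enumerate}
\end{corollary}

\begin{proof}
For the first item, try each $z\in f_R(r)$ as a counterexample.
Admit only thresholds $s\le z[B]$ on each $B\in X$, and only thresholds $s\nleq z[A]$ on $A$.
If one of these sets is empty, discard $z$.
Otherwise they are join-closed, and Theorem~\ref{thm:join} decides whether $z$ violates
$X\to A$ under some valid reality.

For the second item, fix the thresholds one attribute at a time.
Singletons are join-closed, so Theorem~\ref{thm:join} decides whether a partial choice extends
to a valid reality.
A depth-first search through the choices that extend has polynomial delay.
\end{proof}

\section{Classifying possibility problems}
\label{sec:classification}

Let $\K$ be a class of scales and let $k,m\in\{1,2,\dots\}\cup\{\infty\}$.
We write $\PAT(\K,k,m)$ for the restriction of PAT to instances with scales in $\K$, left-hand
sides of size at most $k$, and at most $m$ FDs.
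In this section we classify all these problems.
We first give tools for building relations, then a second tractable case, and then the
reductions.

\subsection{Building relations}

The first lemma allows us to specify abstract tuples in place of a relation.

\begin{lemma}\label{lem:realize}
Given lattices $(\Lt_A)_{A\in R}$ and a set $Z\subseteq\Lt_R$, one can build in logarithmic
space comparability functions and a relation $r$ with at most $2|Z|$ tuples that have the
following property.
An FD with non-empty left-hand side holds in $r$ under a reality $x$ if and only if
\eqref{eq:horn} holds for every $z\in Z$.
Moreover, $f_A$ depends only on $\Lt_A$, and every reality interprets it as an equivalence
relation on $\dom(A)$.
\end{lemma}

Thus none of our lower bounds relies on a non-reflexive or non-transitive notion of equality.

A difficulty remains.
Every abstract tuple is tested against every FD, so a tuple designed for one FD may impose
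unwanted conditions through another.
We avoid this by arranging the attributes in levels.

\begin{definition}[rule, layered system]
A \emph{rule} is an expression
\[
(B_1\le b_1),\dots,(B_j\le b_j)\ \Rightarrow\ (A\le a),
\]
where $j\ge1$, the attributes are distinct, $b_i\in\Lt_{B_i}$ and $a\in\Lt_A$.
A reality $x$ \emph{satisfies} the rule if $x[A]\le a$ or $x[B_i]\nleq b_i$ for some $i$.
The \emph{FD of the rule} is $B_1\cdots B_j\to A$.
A set of rules together with a map $\lev\colon R\to\mathbb{N}$ is a \emph{layered system} if
\begin{enumerate}
\item $\lev(B_i)=\lev(A)-1$ for every rule and every $i$;
\item no two rules have FDs $X\to A$ and $X'\to A$ with $X'\subsetneq X$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:layered}
Let $\F$ be the set of FDs of a layered system.
One can build in logarithmic space comparability functions and a relation $r$ such that a
reality is valid for $r$ and $\F$ if and only if it satisfies all the rules.
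\end{lemma}

A condition $(G\le1)$ is always true and a condition $(H\le0)$ is always false.
We use auxiliary attributes $G$ and $H$ in this way to assert and to forbid conditions.
Their own thresholds will never matter.

\subsection{Unary dependencies and the Helly property}

\begin{definition}[sign, Helly scale]
The \emph{signs} of a scale $(\Lt,S)$ are the sets $S_{\le e}$ and $S_{\nleq e}$ for $e\in\Lt$.
The scale is \emph{Helly} if every family of non-empty, pairwise intersecting signs has a common
element.
\end{definition}

The next proposition adapts the tractable case of signed 2-SAT, due to Chepoi, Creignou, Hermann
and Salzer \cite{CCHS}.

\begin{proposition}\label{prop:helly}
If every scale of $\K$ is Helly, then $\PAT(\K,1,\infty)$ is in \NL.
\end{proposition}

\begin{proof}
Introduce a Boolean variable $\pi_{A,e}$ for each $A\in R$ and $e\in\Lt_A$.
Attach the sign $(S_A)_{\le e}$ to the literal $\pi_{A,e}$, and the sign $(S_A)_{\nleq e}$ to its
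negation.
For any two literals of one attribute, possibly the same literal twice, whose signs are
disjoint, add a clause that forbids both to be true.
For each $z\in f_R(r)$, add the clause $\neg\pi_{B,z[B]}\vee\pi_{A,z[A]}$ for each $B\to A\in\F$,
and the clause $\pi_{A,z[A]}$ for each $\emptyset\to A\in\F$.
This 2-CNF can be built in logarithmic space.

A solution $x$ gives a model, in which $\pi_{A,e}$ is true when $x[A]\le e$.
Conversely, take a model.
The signs of the true literals of an attribute $A$ are non-empty and pairwise intersecting, so
they have a common element $x[A]\in S_A$.
Then $x[A]\le e$ exactly when $\pi_{A,e}$ is true, and the remaining clauses say that $x$ is
valid.
\end{proof}

For join-closed scales, the Helly property has a simple obstruction.
We say that $a,b\in\Lt$ \emph{cross} in $(\Lt,S)$ if $S_{\le a}$ and $S_{\le b}$ intersect and
neither contains the other.

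\begin{lemma}\label{lem:cross}
A join-closed scale is Helly if and only if no two elements cross in it.
\end{lemma}

\subsection{Lower bounds}

\begin{proposition}\label{prop:circuits}
Let $(\Lt,S)\in\K$ with $|S|\ge2$. Then:
\begin{enumerate}
\item $\PAT(\K,1,\infty)$ is \NL-hard and $\PAT(\K,2,\infty)$ is \PT-hard;
\item if two elements cross in $(\Lt,S)$, then $\PAT(\K,1,\infty)$ is \PT-hard.
\end{enumerate}
\end{proposition}

\begin{proof}
From a layered circuit we build a layered system that has a solution exactly when the output is
false.
This suffices by Lemma~\ref{lem:layered}, because \NL{} and \PT{} are closed under complement.
Each gate becomes an attribute on the level of the gate.
We add $G$ on level $0$, and $H$ one level above the output gate $O$.
All attributes have the scale $(\Lt,S)$.
For an element $c\in\Lt$ chosen below, we take the rules
\begin{align*}
(G\le1)&\Rightarrow(A\le c) &&\text{for each true constant }A,\\
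(B\le c)&\Rightarrow(A\le c) &&\text{for each input $B$ of each OR gate }A,\\
(O\le c)&\Rightarrow(H\le0).
\end{align*}

\emph{Item 1.}
Choose $c,c'\in S$ with $c'\nleq c$.
For an AND gate $A$ with inputs $B_1,B_2$, add the rule
$(B_1\le c),(B_2\le c)\Rightarrow(A\le c)$.
By induction on the level, a solution $x$ has $x[A]\le c$ for every true gate $A$.
The rule on $O$ then shows that $O$ is false.
Conversely, if $O$ is false, give the threshold $c$ to the true gates and $c'$ to the others.
All the rules are satisfied.
If the circuit has no AND gate, all the FDs are unary.

\emph{Item 2.}
Let $a,b$ cross and put $c=a\wedge b$.
There are $s,s_a,s_b\in S$ with
\[
s\le c,\qquad s_a\le a,\ s_a\nleq b,\qquad s_b\le b,\ s_b\nleq a .
\]
For an AND gate $A$ with inputs $B_1,B_2$, add the two unary rules
$(B_1\le c)\Rightarrow(A\le a)$ and $(B_2\le c)\Rightarrow(A\le b)$.
Again a solution has $x[A]\le c$ for every true gate, so $O$ is false.
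Conversely, suppose that $O$ is false.
Give $s$ to the true gates, $s_b$ to the false AND gates whose second input is true, and $s_a$ to
all other gates.
Then $x[A]\le c$ exactly for the true gates.
A false AND gate has at most one true input, and its threshold meets the rule of that input.
So all the rules are satisfied.
\end{proof}

We turn to \NP-hardness.
Suppose that $(\Lt,S)$ is not join-closed, say $s,s'\in S$ and $d=s\vee s'\notin S$.
A greatest element of $S_{\le d}$ would lie between $s\vee s'$ and $d$, and hence would be $d$.
Therefore
\begin{equation}\label{eq:max}
\text{the maximal elements $q_1,\dots,q_\ell$ of $S_{\le d}$ number }\ell\ge2 .
\end{equation}
Each element of $S_{\le d}$ lies below some $q_i$, and $q_i\le q_j$ only if $i=j$.
The condition $x[A]\le d$ thus acts as a disjunction.

\begin{proposition}\label{prop:binary}
If some $(\Lt,S)\in\K$ is not join-closed, then $\PAT(\K,2,\infty)$ is \NP-hard.
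This holds for relations with at most $2(\ell+1)$ tuples, with $\ell$ as in \eqref{eq:max}.
\end{proposition}

\begin{proof}
We reduce from \textsc{$\ell$-Colouring}.
The attributes are $G$, $H$, one $A_v$ for each vertex $v$, and one $Y_E$ for each edge $E$ of
size $3$.
All have the scale $(\Lt,S)$.
The FDs are
\begin{itemize}
\item $G\to A_v$ for each vertex $v$;
\item $A_uA_v\to H$ for each edge $\{u,v\}$;
\item $A_uA_v\to Y_E$ and $Y_EA_w\to H$ for each edge $E=\{u,v,w\}$, listed in a fixed order.
\end{itemize}
Let $z_0$ be $d$ on every $A_v$ and $1$ elsewhere.
For $1\le i\le\ell$, let $z_i$ be $0$ on $G$ and $H$, and $q_i$ elsewhere.
Apply Lemma~\ref{lem:realize} to $\{z_0,\dots,z_\ell\}$.
The tuple $z_0$ requires exactly that $x[A_v]\le d$ for all $v$.
For $i\ge1$, the tuple $z_i$ requires exactly the following:
\begin{itemize}
\item for an edge $\{u,v\}$, the thresholds $x[A_u]$ and $x[A_v]$ are not both below $q_i$;
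\item for an edge $E=\{u,v,w\}$, if $x[A_u]$ and $x[A_v]$ are below $q_i$ then so is $x[Y_E]$;
and $x[Y_E]$ and $x[A_w]$ are not both below $q_i$.
\end{itemize}
Given a solution, colour each $v$ with some $i$ such that $x[A_v]\le q_i$.
These requirements exclude a monochromatic edge.
Conversely, let $\kappa$ be a colouring without monochromatic edges, and put
$x[A_v]=q_{\kappa(v)}$.
For $E=\{u,v,w\}$, put $x[Y_E]=q_{\kappa(u)}$ if $\kappa(u)=\kappa(v)$, and otherwise put
$x[Y_E]=q_i$ for some $i\neq\kappa(w)$.
In both cases $x[Y_E]\neq x[A_w]$, and all the requirements are met.
\end{proof}

With unary FDs, hardness needs two obstructions, which may occur in different scales.
One provides the Boolean choices and the other provides the clauses.

\begin{proposition}\label{prop:unary}
If some $(\Lt,S)\in\K$ is not join-closed and some $(\Lt',S')\in\K$ is not Helly, then
$\PAT(\K,1,\infty)$ is \NP-hard.
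\end{proposition}

\begin{proof}
Take $d,q_1,\dots,q_\ell$ as in \eqref{eq:max}.
Take an inclusion-minimal family $\sigma_1,\dots,\sigma_t$ of non-empty, pairwise intersecting
signs of $(\Lt',S')$ with no common element.
Then $t\ge3$, and by minimality there are elements $y_i\in\bigcap_{j\neq i}\sigma_j$ for
$i=1,2,3$.
For each $i$, fix a representation $\sigma_i=S'_{\le e_i}$ or $\sigma_i=S'_{\nleq e_i}$.
Call $\sigma_i$ \emph{positive} in the first case and \emph{negative} in the second.

Let $\varphi$ be a CNF with three literals per clause.
We let the index $1$ stand for \emph{true} and the indices $2,\dots,\ell$ for \emph{false}.
Accordingly, an index $j$ \emph{falsifies} the literal $v$ if $j\ge2$, and the literal $\neg v$
if $j=1$.
Put $q(v)=q_1$ and $q(\neg v)=q_2$.
The attributes are as follows, where $v$ ranges over the variables and $C$ over the clauses:
\[
\begin{array}{c|ccccc}
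\text{level} & 0 & 1 & 2 & 3 & 4\\ \hline
\text{attributes} & G & G',\,U_v & M_v,\,Y_C & H',\,V_v & H
\end{array}
\]
Each $Y_C$ has the scale $(\Lt',S')$, and all other attributes have the scale $(\Lt,S)$.
The rules are:
\begin{itemize}
\item[(R1)] $(G\le1)\Rightarrow(U_v\le d)$ and $(V_v\le q_1\wedge q_2)\Rightarrow(H\le0)$.

\item[(R2)] $(U_v\le q_j)\Rightarrow(M_v\le q_{\min(j,2)})$ for $1\le j\le\ell$, and
$(M_v\le q_j)\Rightarrow(V_v\le q_j)$ for $j=1,2$.

\item[(R3)] For $4\le i\le t$: $(G'\le1)\Rightarrow(Y_C\le e_i)$ if $\sigma_i$ is positive, and
$(Y_C\le e_i)\Rightarrow(H'\le0)$ if it is negative.

\item[(R4)] For $i=1,2,3$, let $\lambda$ be the $i$th literal of $C$ and $v$ its variable.
If $\sigma_i$ is positive, take $(U_v\le q_j)\Rightarrow(Y_C\le e_i)$ for every $j$ that
falsifies $\lambda$.
If $\sigma_i$ is negative, take $(Y_C\le e_i)\Rightarrow(V_v\le q(\lambda))$.
\end{itemize}
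This is a layered system with unary FDs.
By Lemma~\ref{lem:layered}, it remains to show that it has a solution exactly when $\varphi$ is
satisfiable.

Take a satisfying assignment.
Give $U_v$, $M_v$ and $V_v$ the threshold $q_1$ if $v$ is true, and $q_2$ otherwise.
Since the $q_j$ are pairwise incomparable, (R1) and (R2) hold.
For each clause $C$, choose $i$ such that its $i$th literal is true, and put $x[Y_C]=y_i$.
For $i'\neq i$, the rules of (R3) and (R4) with index $i'$ hold because $y_i\in\sigma_{i'}$.
The rules of (R4) with index $i$ have a false premise if $\sigma_i$ is positive, and a true
conclusion if it is negative.

Now take a solution $x$.
By (R1), each variable $v$ has an index $j(v)$ with $x[U_v]\le q_{j(v)}$.
Declare $v$ true if $j(v)=1$ and false otherwise.
By (R2), the true literal $\lambda$ on $v$ satisfies $x[V_v]\le q(\lambda)$.
By (R1), the false literal $\lambda'$ on $v$ then satisfies $x[V_v]\nleq q(\lambda')$.
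Suppose that all three literals of a clause $C$ are false, and let $i\le3$.
If $\sigma_i$ is positive, the rule of (R4) with $j=j(v)$ gives $x[Y_C]\le e_i$.
If $\sigma_i$ is negative, the rule of (R4) has a false conclusion, so $x[Y_C]\nleq e_i$.
In both cases $x[Y_C]\in\sigma_i$.
By (R3), the same holds for $i\ge4$.
This contradicts $\bigcap_i\sigma_i=\emptyset$, so the assignment satisfies $\varphi$.
\end{proof}

The last reduction extends the one in \cite{NPV}, which spends one pair of tuples on each clause,
from the four-element Boolean lattice to arbitrary scales.

\begin{proposition}\label{prop:single}
If $(\Lt,S)\in\K$ and $S$ has no greatest element, then $\PAT(\K,\infty,1)$ is \NP-hard.
\end{proposition}

\begin{proof}
Let $q_1,\dots,q_\ell$ be the maximal elements of $S$, so that $\ell\ge2$.
We reduce from \textsc{$\ell$-Colouring}.
The attributes are $H$ and one $A_v$ for each vertex, all with the scale $(\Lt,S)$.
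The only FD is $X\to H$, where $X$ consists of all the $A_v$.
For each edge $E$ and colour $i$, let $z_{E,i}$ be $q_i$ on the $A_v$ with $v\in E$, be $1$ on
the other $A_v$, and be $0$ on $H$.
Apply Lemma~\ref{lem:realize} to these tuples.
Then $x$ is valid exactly when there are no $E$ and $i$ with $x[A_v]\le q_i$ for all $v\in E$.
A colouring $\kappa$ without monochromatic edges gives the solution $x[A_v]=q_{\kappa(v)}$.
A solution gives such a colouring, by choosing $\kappa(v)$ with $x[A_v]\le q_{\kappa(v)}$.
\end{proof}

\subsection{The classification}

\begin{theorem}\label{thm:classification}
Let $\K$ be any class of scales and let $k\in\{1,2,\dots\}\cup\{\infty\}$.
\begin{enumerate}
\item The complexity of $\PAT(\K,k,\infty)$ is given by the first case that applies:
\begin{enumerate}
\item if $|S|=1$ for all $(\Lt,S)\in\K$, it is solvable in logarithmic space;
\item if $k=1$ and all scales of $\K$ are Helly, it is \NL-complete;
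\item if all scales of $\K$ are join-closed, it is \PT-complete;
\item otherwise, it is \NP-complete.
\end{enumerate}
\item Let $m\ge1$ be finite.
Then $\PAT(\K,k,m)$ is in \PT{} if $k$ is finite, or if $S$ has a greatest element for all
$(\Lt,S)\in\K$.
Otherwise, it is \NP-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
The validity of a given $x$ can be checked in logarithmic space.
So all these problems are in \NP, and case (a) follows because it has only one candidate.
Outside case (a), some scale has $|S|\ge2$.
Case (b) then follows from Proposition~\ref{prop:helly} and the first item of
Proposition~\ref{prop:circuits}.

In case (c), membership in \PT{} is Theorem~\ref{thm:join}.
For $k\ge2$, hardness is the first item of Proposition~\ref{prop:circuits}.
For $k=1$, some scale is not Helly because (b) does not apply.
By Lemma~\ref{lem:cross}, two elements cross in this scale, and the second item of
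Proposition~\ref{prop:circuits} applies.

In case (d), some scale is not join-closed.
For $k\ge2$ we use Proposition~\ref{prop:binary}.
For $k=1$, some scale is not Helly, and we use Proposition~\ref{prop:unary}.

Let $m$ be finite.
If $k$ is finite, at most $(k+1)m$ attributes occur in $\F$, and we try all their thresholds.
Suppose next that every $S_A$ has a greatest element.
By \eqref{eq:horn}, raising the threshold of an attribute that is not a right-hand side preserves
validity.
We give these attributes their greatest threshold, and try all thresholds for the at most $m$
others.
The remaining case is Proposition~\ref{prop:single}.
\end{proof}

\section{Application to realities and strong realities}
\label{sec:application}

We now express Theorem~\ref{thm:classification} in terms of the lattices alone.
We then give an algorithm for the hard cases of strong possibility.

\subsection{Realities}

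\begin{theorem}\label{thm:realities}
Consider a class of lattices, one of which has at least three elements.
Over this class, PSFD is \PT-complete, even with left-hand sides of size at most $2$.
For unary FDs, it is \NL-complete if, in every lattice of the class, any two incomparable
elements have meet $0$.
Otherwise it is \PT-complete for unary FDs as well.
\end{theorem}

\begin{proof}
Let $S=\Lt\setminus\{0\}$, which is join-closed.
We have $S_{\le a}\subseteq S_{\le b}$ exactly when $a\le b$, and these sets intersect exactly
when $a\wedge b\neq0$.
So $a$ and $b$ cross exactly when they are incomparable and have a non-zero meet.
Apply Lemma~\ref{lem:cross} and Theorem~\ref{thm:classification}.
\end{proof}

\subsection{Strong realities}

\begin{lemma}\label{lem:coprimes}
Let $\Lt$ be a lattice with $S=\CPr(\Lt)\neq\emptyset$. Then:
\begin{enumerate}
\item $(\Lt,S)$ is join-closed if and only if $S$ is a chain;
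\item $(\Lt,S)$ is Helly if and only if $S$ is a chain or a two-element antichain;
\item $|\Lt|\ge2^{w(\Lt)}$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:strong}
Consider any class of lattices, each of which has a co-prime.
Over this class:
\begin{enumerate}
\item SPFD is in \PT{} if every $\CPr(\Lt)$ has a greatest element, and \NP-complete otherwise.
The same holds for any fixed positive bound on the number of FDs.

\item SPSFD for unary FDs is in \NL{} if every $\CPr(\Lt)$ is a chain or a two-element antichain,
and \NP-complete otherwise.

\item SPSFD is in \PT{} if every $\CPr(\Lt)$ is a chain.
Otherwise it is \NP-complete, even with left-hand sides of size at most $2$ and relations of at
most six tuples.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:classification} and Lemma~\ref{lem:coprimes} to the scales
$(\Lt,\CPr(\Lt))$.
For the second item, note that such a scale is not join-closed if it is not Helly.
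For the number of tuples, take incomparable co-primes $c,c'$ and $d=c\vee c'$.
Every co-prime below $d$ is below $c$ or $c'$.
Hence $\ell=2$ in Proposition~\ref{prop:binary}.
\end{proof}

\begin{example}
The first two boundaries are incomparable.
The lattice $\{0,a,b,1\}$ of the running example has the co-primes $a$ and $b$.
Over it, strong possibility is \NP-complete for one FD and polynomial for sets of unary FDs.
Now add a new top above this lattice.
The co-primes become $a$, $b$ and the new top.
Strong possibility is then polynomial for one FD and \NP-complete for sets of unary FDs.
\end{example}

Exhaustive search examines $\prod_A|\CPr(\Lt_A)|$ strong realities.
The next theorem replaces each factor by the width of the poset of co-primes, which is at most
logarithmic in the size of the lattice.

\begin{theorem}\label{thm:width}
Consider an instance of SPSFD in which each lattice has a co-prime.
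Let $W=\prod_{A\in R}w(\Lt_A)$, and let $p$ be the number of attributes with $w(\Lt_A)\ge2$.
In time $W\cdot N^{O(1)}$ and polynomial working space, one can list at most $W$ valid strong
realities, among which are all the maximal ones.
Moreover, $W\le p^pN$, where $0^0=1$.
In particular, SPSFD can be solved in time $p^pN^{O(1)}$.
\end{theorem}

\begin{proof}
Partition each $\CPr(\Lt_A)$ into $w(\Lt_A)$ chains.
For each of the $W$ ways to choose one chain $S_A$ per attribute, run
Algorithm~\ref{alg:descent}, and list the solution it returns, if any.
This is legitimate because chains are join-closed.
A valid strong reality $y$ lies in one of the products $\prod_AS_A$.
The run on this product returns a valid strong reality $x\ge y$, and $x=y$ if $y$ is maximal.

If $p=0$, then $W=1$.
Otherwise put $\nu=\log_2N$.
By Lemma~\ref{lem:coprimes}, $w(\Lt_A)\le\nu$ for every $A$.
Since $\xi\le2^\xi$ for all real $\xi$,
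\[
W\le\nu^p=p^p(\nu/p)^p\le p^p2^{\nu}=p^pN .\qedhere
\]
\end{proof}

\begin{remark}
For this listing task, the bound $W$ is tight up to a constant factor over every fixed lattice
$\Lt$ with a co-prime.
Let $Q$ be a largest antichain of $\CPr(\Lt)$, and take the rules
$(G\le1)\Rightarrow(A_i\le\bigvee Q)$ for $1\le i<n$.
The maximal co-primes below $\bigvee Q$ are the elements of $Q$.
So there are at least $w(\Lt)^{n-1}=W/w(\Lt)$ maximal valid strong realities.
We do not claim that the running time is optimal for the decision problem.
\end{remark}

Table~\ref{tab:summary} gathers the boundaries of tractability.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|p{7.3cm}}
 & Realities & Strong realities: \PT{} if every $\CPr(\Lt)$ \dots\\ \hline
One FD & \PT{} \cite{NPV} & has a greatest element\\
Sets of unary FDs & \PT & is a chain or a two-element antichain\\
Sets of FDs & \PT & is a chain
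\end{tabular}
\caption{Possibility over a class of lattices.
In the last column, each lattice is assumed to have a co-prime, and the problem is \NP-complete
whenever the condition fails.}
\label{tab:summary}
\end{table}

\section{Related work}
\label{sec:related}

The closest work is that of Nourine, Petit and Vilmin \cite{NPV}.
The framework is theirs, as are the descriptions of realities by thresholds and of strong
realities by co-primes.
Their test for one FD computes the closure of the abstract tuple that is $1$ on the left-hand side
and $0$ elsewhere.
Algorithm~\ref{alg:descent} can be seen as repeating this test with decreasing thresholds.

The method behind Algorithm~\ref{alg:descent} is classical.
It is the forward chaining used for FD closures \cite{BB} and Horn formulas \cite{DG}.
Its correctness rests on the same principle as the tractability of max-closed constraints
\cite{JC} and of constraints closed under a semilattice operation \cite{JCG}.
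Beckert, H\"ahnle and Many\`a \cite{BHM99} treat Horn formulas whose literals are inequalities in
a lattice.
What Section~\ref{sec:sets} adds is the observation that PSFD has this form.

For signed formulas with two literals per clause, hard and easy cases over ordered sets appear in
\cite{BHM00}.
Chepoi et al.\ \cite{CCHS} proved that the problem is polynomial when the signs have the Helly
property and \NP-complete otherwise.
We take from them both the use of this property and the idea of turning its failure into a
reduction.
Their hardness theorem does not apply to unary FDs, whose clauses always pair a sign
$S_{\nleq e}$ with a sign $S'_{\le e'}$.
Indeed, join-closed scales remain polynomial without the Helly property.

Theorem~\ref{thm:classification} is in the spirit of Schaefer's theorem \cite{Sch} and of its
refinement below \PT{} \cite{ABISV}.
For finite $\K$ and finite $k$, rules form a finite constraint language, to which the dichotomy
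of Bulatov \cite{Bul} and Zhuk \cite{Zhu} applies.
Our proof does not use that dichotomy.
It gives explicit criteria, allows infinite classes of lattices, and accounts for the fact that
all FDs share the same tuples.
Splitting domains into easier parts, as in Theorem~\ref{thm:width}, is a known technique in
exponential algorithms \cite{AJLT}.
Constraint problems with few variables and large domains are often $\textsf{W}[1]$-hard
\cite{JLVW}.
Here, fixed-parameter tractability comes from the logarithmic bound on the width.

Among database studies, Song and Chen \cite{SC} search for similarity thresholds in the discovery
of matching dependencies.
Vilmin et al.\ \cite{VFPS} fix the predicates that replace equality and study the $g_3$-error of
an FD.
They show that symmetry and transitivity make its computation polynomial.
By Lemma~\ref{lem:realize}, these two properties do not help with possibility.

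\section{Conclusion}
\label{sec:conclusion}

Whether a set of FDs holds in a common reality can be decided in polynomial time, and a positive
answer comes with a canonical witness: the strictest notion of equality that is compatible with
the FDs.
For strong realities, the boundary between polynomial and \NP-complete cases can be read from the
posets of co-primes.
A designer can therefore check it before any data are collected.

Several questions remain.
We restricted the number of FDs and the size of their left-hand sides, but not the way they
overlap.
Which shapes of $\F$ make strong possibility tractable over all lattices?
Can the factor $p^p$ of Theorem~\ref{thm:width} be lowered to $2^{O(p)}$?
Finally, when $\F$ is not possible, one may ask for a reality with the fewest violating pairs.
A classification of this optimization problem would be useful for dirty data.

\begin{thebibliography}{99}

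\bibitem{ABISV}
E.~Allender, M.~Bauland, N.~Immerman, H.~Schnoor and H.~Vollmer.
The complexity of satisfiability problems: refining Schaefer's theorem.
\emph{J. Comput. Syst. Sci.} 75(4):245--254, 2009.

\bibitem{AJLT}
O.~Angelsmark, P.~Jonsson, S.~Linusson and J.~Thapper.
Determining the number of solutions to binary CSP instances.
In \emph{Proc. CP}, 2002.

\bibitem{BHM99}
B.~Beckert, R.~H\"ahnle and F.~Many\`a.
Transformations between signed and classical clause logic.
In \emph{Proc. ISMVL}, 1999.

\bibitem{BHM00}
B.~Beckert, R.~H\"ahnle and F.~Many\`a.
The 2-SAT problem of regular signed CNF formulas.
In \emph{Proc. ISMVL}, 2000.

\bibitem{BB}
C.~Beeri and P.~A. Bernstein.
Computational problems related to the design of normal form relational schemas.
\emph{ACM Trans. Database Syst.} 4(1):30--59, 1979.

\bibitem{Bul}
A.~A. Bulatov.
A dichotomy theorem for nonuniform CSPs.
In \emph{Proc. FOCS}, 2017.

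\bibitem{CCHS}
V.~Chepoi, N.~Creignou, M.~Hermann and G.~Salzer.
The Helly property and satisfiability of Boolean formulas defined on set families.
\emph{European J. Combin.} 31:502--516, 2010.

\bibitem{Dil}
R.~P. Dilworth.
A decomposition theorem for partially ordered sets.
\emph{Ann. of Math.} 51(1):161--166, 1950.

\bibitem{DG}
W.~F. Dowling and J.~H. Gallier.
Linear-time algorithms for testing the satisfiability of propositional Horn formulae.
\emph{J. Logic Programming} 1(3):267--284, 1984.

\bibitem{Ful}
D.~R. Fulkerson.
Note on Dilworth's decomposition theorem for partially ordered sets.
\emph{Proc. Amer. Math. Soc.} 7:701--702, 1956.

\bibitem{GJ}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability}.
Freeman, 1979.

\bibitem{Gol}
L.~M. Goldschlager.
The monotone and planar circuit value problems are log space complete for P.
\emph{SIGACT News} 9(2):25--29, 1977.

\bibitem{JCG}
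P.~Jeavons, D.~Cohen and M.~Gyssens.
Closure properties of constraints.
\emph{J. ACM} 44(4):527--548, 1997.

\bibitem{JC}
P.~Jeavons and M.~Cooper.
Tractable constraints on ordered domains.
\emph{Artificial Intelligence} 79(2):327--339, 1995.

\bibitem{JLVW}
P.~Jonsson, V.~Lagerkvist, J.~M. de Vlas and M.~Wahlstr\"om.
Going beyond twin-width? CSPs with unbounded domain and few variables.
arXiv:2508.16389, 2025.

\bibitem{NPV}
L.~Nourine, J.-M. Petit and S.~Vilmin.
Towards declarative comparabilities: application to functional dependencies.
arXiv:1909.12656, first posted in 2019.
Section numbers refer to the revised version that states PSFD.

\bibitem{Pap}
C.~H. Papadimitriou.
\emph{Computational Complexity}.
Addison-Wesley, 1994.

\bibitem{Sch}
T.~J. Schaefer.
The complexity of satisfiability problems.
In \emph{Proc. STOC}, 1978.

\bibitem{SC}
S.~Song and L.~Chen.
Discovering matching dependencies.
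arXiv:0903.3317, 2009.

\bibitem{VFPS}
S.~Vilmin, P.~Faure-{}-Giovagnoli, J.-M. Petit and V.-M. Scuturici.
Functional dependencies with predicates: what makes the $g_3$-error easy to compute?
arXiv:2306.09006, 2023.

\bibitem{Zhu}
D.~Zhuk.
A proof of the CSP dichotomy conjecture.
\emph{J. ACM} 67(5), 2020.

\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:classification}}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
Let $\dom(A)=\mathbb{N}\times\Lt_A$ and
\[
f_A\bigl((i,u),(j,v)\bigr)=
\begin{cases}
1 & \text{if } i=j \text{ and } u=v,\\
u\wedge v & \text{if } i=j \text{ and } u\neq v,\\
0 & \text{if } i\neq j.
\end{cases}
\]
This map is commutative.
It is surjective because $f_A((i,1),(i,u))=u$ for every $u\in\Lt_A$.

Write $Z=\{z_1,\dots,z_s\}$.
Let $r$ consist of the tuples $t_i$ and $t_i'$ for $1\le i\le s$, where $t_i[A]=(i,1)$ and
$t_i'[A]=(i,z_i[A])$.
Then $f_R(t_i,t_i')=z_i$.
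A tuple compared with itself gives the top of $\Lt_R$, and tuples with different indices give the
bottom.
For the top, the conclusion of \eqref{eq:horn} is true.
For the bottom, the premise is false, because $X\neq\emptyset$ and thresholds are non-zero.
So only the tuples of $Z$ impose conditions.
Meets can be read from the order tables in logarithmic space, so the construction needs only
logarithmic space.

It remains to show that, for each threshold $x[A]$, the relation $x[A]\le f_A(\alpha,\beta)$ is an
equivalence.
It is reflexive and symmetric.
Transitivity follows from
\[
f_A(\alpha,\beta)\wedge f_A(\beta,\gamma)\le f_A(\alpha,\gamma).
\]
This inequality is immediate if two of $\alpha,\beta,\gamma$ coincide.
If their first coordinates are not all equal, its left side is $0$.
In the remaining case it reads $u\wedge v\wedge u'\le u\wedge u'$, where $u,v,u'$ are their second
coordinates.
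\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:layered}]
Let $\rho$ be a rule with FD $X\to A$, and let $i=\lev(A)$.
Define an abstract tuple $z_\rho$ as follows.
On $X\cup\{A\}$, it takes the lattice elements written in $\rho$.
On any other attribute, it is $0$ if the level is less than $i$, and $1$ otherwise.
For $z_\rho$ and $X\to A$, condition \eqref{eq:horn} is exactly the rule $\rho$.
We check that $z_\rho$ imposes nothing through any other FD $X'\to A'$ of $\F$.
\begin{itemize}
\item If $\lev(A')\ge i$ and $A'\neq A$, then $z_\rho[A']=1$, so the conclusion is true.
\item If $\lev(A')<i$, then $X'$ is a non-empty set of attributes of level at most $i-2$.
On these attributes $z_\rho$ is $0$, so the premise is false.
\item If $A'=A$, then $X'\neq X$, so $X'\nsubseteq X$ by the definition of a layered system.
An attribute of $X'\setminus X$ has level $i-1$ and value $0$ in $z_\rho$, so the premise is false.
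\end{itemize}
The result follows by applying Lemma~\ref{lem:realize} to the set of all the tuples $z_\rho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cross}]
Suppose that $a$ and $b$ cross.
Then the signs $S_{\le a}$, $S_{\le b}$ and $S_{\nleq a\wedge b}$ intersect pairwise and have no
common element.
So the scale is not Helly.

Suppose now that no two elements cross, and take a family of non-empty, pairwise intersecting
signs.
We may add $S=S_{\le1}$ to it.
Its members of the form $S_{\le e}$ are totally ordered by inclusion, so there is a least one,
$D$.
As the scale is join-closed, $D$ has a greatest element $s$.
Every other member either contains $D$ or has the form $S_{\nleq e}$.
A member of the second kind is an up-set of $S$ that meets $D$, so it contains $s$.
Hence $s$ belongs to the whole family.
\end{proof}

\section{Proofs of Section~\ref{sec:application}}

\begin{proof}[Proof of Lemma~\ref{lem:coprimes}]
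\emph{Item 1.}
A chain is closed under joins.
If $c,c'\in S$ are incomparable, then $c\vee c'$ lies below neither $c$ nor $c'$, so it is not
co-prime.

\emph{Item 2.}
If $S$ is a chain, no two elements cross, and the scale is Helly by Lemma~\ref{lem:cross}.
If $|S|=2$, a pairwise intersecting family of non-empty subsets of $S$ cannot contain both
singletons, so it has a common element.

In the remaining case, $S$ has a three-element subset $T$ that is not a chain.
By co-primality, every down-set $D$ of $S$ equals $S_{\le\bigvee D}$.
So all down-sets and all up-sets of $S$ are signs.
The signs that contain at least two elements of $T$ intersect pairwise.
Suppose that they have a common element $s$.
For any two distinct $t,t'\in T$, the down-set generated by $\{t,t'\}$ contains $s$.
Hence $s$ lies below at least two elements of $T$.
Using up-sets, we find in the same way that $s$ lies above at least two elements of $T$.
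Since $|T|=3$, some $t\in T$ is both above and below $s$, so $s=t$.
Then $T$ has an element strictly above $t$ and an element strictly below $t$.
So $T$ is a chain, a contradiction.

\emph{Item 3.}
Let $Q\subseteq S$ be an antichain of size $w(\Lt)$.
For $q\in Q$ and $T\subseteq Q$, co-primality shows that $q\le\bigvee T$ exactly when $q\in T$.
The $2^{w(\Lt)}$ subsets of $Q$ therefore have distinct joins.
\end{proof}

\end{document}
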